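\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{Recovering a latent extremal network from three observed nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a graphical model for extremes, some nodes may carry latent variables. The available graphical criteria for identifiability concern parametric families on a known, tree-like graph. We let the graph be arbitrary and unknown, and the edge factors nonparametric. First we mix each H\"usler--Reiss edge with an arbitrary bounded density of bounded support. Under explicit conditions on the Gaussian parameters alone, the extremes of the observed variables determine the number of latent nodes, the graph and the joint tail law of all variables. Outside a null set of Gaussian parameters, this happens if and only if every latent node has three disjoint paths to the observed nodes. Three observed nodes thus suffice for a 3-connected network of any size. Under a stronger rank condition, we obtain identifiability for all edge factors that have Gaussian tails of a common variance without being Gaussian, among them all finite normal mixtures. On lattices with observed boundary, both results hold without exceptional parameters.
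\end{abstract}

\section{Introduction}

A graphical model for extremes describes how a large value at one node spreads along the edges of a graph. Given that $X_u$ is large, the ratios $X_v/X_u$ converge to products of random increments for Markov trees (Segers, 2020), for Markov random fields on block graphs (Asenova and Segers, 2023), and for max-linear models on trees of transitive tournaments with a unique source (Asenova and Segers, 2024). On general graphs, Engelke and Hitz (2020) define extremal graphical models through the density of the exponent measure.

Often only some nodes are observed, as in a river network with few gauges. One then wants to know whether the observed extremes determine the extremes at the other nodes. For H\"usler--Reiss trees they do if and only if each latent node has degree at least three (Asenova et al., 2021). On block graphs, each latent node must lie in at least three cliques (Asenova and Segers, 2023). In the max-linear model of Asenova and Segers (2024), it must have at least two children and be the source of a tournament. In these results the family is parametric and the graph is known and tree-like. Other work treats a small number of latent H\"usler--Reiss variables (Engelke and Taeb, 2025), hidden nodes in recursive max-linear models (Krali et al., 2023), and factor models with pure variables (Boulin and B\"ucher, 2026).

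Within the H\"usler--Reiss family there is a hard limit. A margin on $k$ nodes has $k(k-1)/2$ parameters, and it can always be explained without latent nodes. Identifying the edge parameters amounts to the inverse problem for resistor networks. For circular planar graphs, that problem was solved by Colin de Verdi\`ere et al.\ (1996) and Curtis et al.\ (1998), and for nonlinear resistors by Johnson (2012).

In this paper we show that the limit is due to the increments being exactly log-normal. Mix each edge, with arbitrarily small weight, with an increment that is bounded away from zero and infinity. Then the tail law of three variables can determine a latent network of any size. No upper bound on the number of nodes is needed: the true model is a margin of every model of the same kind that fits the observed extremes.

Our starting point is the argument of Asenova and Segers (2024). There, the observed angular measure has one atom for each node, latent or not, and atoms are matched to nodes through their zero patterns. In our model, a transform of the observed measure has one component for each set of edges, and components are matched to edges through their ranks. This gives the correlations between the edge increments of an auxiliary Gaussian vector. Their linear relations are the cycles of the graph, and the theorem of Whitney (1933) then yields the graph itself.

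Several other ideas are borrowed. Identification through non-normality and pairwise non-proportional coefficient vectors goes back to Kagan et al.\ (1973) for linear models, and was used for causal discovery by Shimizu et al.\ (2006). The need for three views of a single latent variable is classical (Kotlarski, 1967; Allman et al., 2009). Gradient fields are expanded into mixtures of Gaussian fields in Biskup and Koteck\'y (2007). The link between disjoint paths and general position of harmonic functions is due to Linial et al.\ (1988).

The contribution is threefold. First, we give explicit conditions under which the graph and the full tail law are identified, against competing graphs of any size (Theorem~\ref{thm:main}). Second, we derive a necessary and sufficient graphical criterion, which on trees is the degree-three condition (Theorem~\ref{thm:crit}). Third, on well-connected graphs we allow far more general edge factors and only need to exclude the H\"usler--Reiss ones (Theorem~\ref{thm:general}).

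Section~\ref{sec:def} introduces the model. Section~\ref{sec:ident} contains the first two results and Section~\ref{sec:general} the third. A discussion follows, and the proofs are in the appendices.

\section{Notions and definitions}\label{sec:def}

\subsection{Exponent measures}

Let $X=(X_v, v\in V)$ be regularly varying with unit-Fr\'echet margins, and let its exponent measure have a density on $(0,\infty)^V$. In logarithmic coordinates, this is a measure $\Lambda$ on $\R^V$ with a density $\lambda$ such that
\begin{equation}\label{eq:std}
\lambda(x+r\mathbf 1)=e^{-r}\lambda(x)\quad(r\in\R),\qquad \Lambda\{x_v>0\}=1\quad(v\in V).
\end{equation}
The measure $\Lambda$ carries the same information as the angular measure. The limit law of $(X_v/X_u, v\in V)$ given $X_u>t$ is the law of $(e^{x_v-x_u}, v\in V)$ under $\Lambda$ restricted to $\{x_u>0\}$.

The set of observed nodes is $U\subseteq V$, and the other nodes are latent. We assume $|U|\ge3$ throughout. The exponent measure of $X_U$ is the margin $\Lambda_U$.

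\subsection{Network models}

Let $G=(V,E)$ be a finite connected graph without loops or multiple edges. Orient each edge $e=(u,v)$ arbitrarily and put $b_e=\delta_v-\delta_u$, where the $\delta_v$ are the unit vectors of $\R^V$. Given \emph{conductances} $c\in(0,\infty)^E$, let $\Theta=\sum_e c_eb_eb_e^\top$.

A function of the form $t\mapsto C\exp(\ell^\top t)$ with $C>0$ is called \emph{exponential}. A measurable, locally bounded function $p:\R\to(0,\infty)$ is \emph{asymptotically exponential} if, for some real exponents $\alpha^+$ and $\alpha^-$, the function $p(s)e^{-\alpha^\pm s}$ has a finite positive limit as $s\to\pm\infty$. We identify functions that are equal almost everywhere.

\begin{definition}[Network model]
A \emph{network model} on $G$ is a measure $\Lambda$ satisfying \eqref{eq:std} whose density is
\begin{equation}\label{eq:model}
\lambda(x)=\exp\bigl(-\tfrac12x^\top\Theta x+\beta^\top x\bigr)\prod_{e\in E}p_e(b_e^\top x),
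\end{equation}
with $\beta^\top\mathbf 1=-1$ and all $p_e$ asymptotically exponential. The edge $e$ is \emph{active} if $p_e$ is not exponential, and $N$ denotes the set of active edges. The model is a \emph{contamination model} if each $p_e$ is proportional to $1+\varphi_e$, where $\varphi_e\ge0$ is bounded and has bounded support.
\end{definition}

Any density of the form \eqref{eq:model} can be standardized as in \eqref{eq:std} by translating the coordinates, which preserves the form and the conductances. Since $\lambda$ factorizes over the edges, it defines an extremal graphical model on $G$. The H\"usler--Reiss case is $N=\varnothing$.

We call $k_e(s)=e^{-c_es^2/2}p_e(s)$ the \emph{edge factor}. On a tree, the log-increments are independent, and their densities are exponential tilts of the $k_e$. In a contamination model, such a density is a mixture of a normal density and a density with bounded support. The second component is a smoothed version of the constant increments of a max-linear model.

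\begin{example}[Richness of the class]
Take any exponent measure with density $e^{-x_u}\prod_ek_e(b_e^\top x)$ and positive factors $k_e$. Replace $k_e(s)$ by $\min\{k_e(s),n\}\mathbf 1_{\{|s|\le n\}}+\varepsilon e^{-c_es^2/2}$ and standardize. The result is a contamination model with arbitrary conductances and with all edges active. As $\varepsilon\to0$ and then $n\to\infty$, it converges to the original measure in total variation on $\{\max_vx_v>0\}$.
\end{example}

\subsection{An auxiliary Gaussian vector}

Let $I_U$ be the diagonal matrix with ones on $U$ and zeros elsewhere. Let $Y$ be a normal vector with covariance matrix $\Sigma=(\Theta+I_U)^{-1}$ and mean $m=\Sigma\beta$. For $e\in E$ and $S\subseteq E$, define
\[
\sigma_e^2=b_e^\top\Sigma b_e,\qquad Z_e=\frac{b_e^\top(Y-m)}{\sigma_e},\qquad w_e=\Cov(Y_U,Z_e),\qquad Q_S=\Cov\bigl(\EE[Y_U\mid Z_S]\bigr).
\]
The vectors $w_e$ and the matrices $Q_S$ depend only on $G$, $U$ and $c$. The range of $Q_S$ is spanned by the $w_e$ with $e\in S$. For distinct edges $e,f$, the correlation $\rho$ of $Z_e$ and $Z_f$ lies in $(-1,1)$, and
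\begin{equation}\label{eq:pair}
Q_e=w_ew_e^\top,\qquad Q_{ef}=Q_e+\frac{(w_f-\rho w_e)(w_f-\rho w_e)^\top}{1-\rho^2}.
\end{equation}
Given linearly independent $w_e$ and $w_f$, the matrix $Q_{ef}$ determines $\rho/(1-\rho^2)$ and hence $\rho$.

Call $h\in\R^V$ \emph{harmonic} if $\Theta h$ vanishes at the latent nodes. As $t$ runs through $\R^U$, extended by zero, $h=\Sigma t$ runs through the harmonic vectors, and $w_e^\top t=b_e^\top h/\sigma_e$. In electrical terms, $w_e$ is the response of the voltage across $e$ to inputs at the observed nodes.

\section{Latent variables and identifiability of the network}\label{sec:ident}

\subsection{Graph-induced components of the observed margin}

The following finite set takes over the role of the atoms of a max-linear angular measure.

\begin{lemma}\label{lem:Q}
Two contamination models with the same margin $\Lambda_U$, on possibly different graphs, have the same matrix $\Sigma_{UU}$ and the same set $\cQ=\{Q_S:S\subseteq N\}$.
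\end{lemma}

The set $\cQ$ is unlabelled, so its elements still have to be matched to sets of edges. Moreover, one can always attach further latent nodes to a model without changing $\Lambda_U$. The next definition requires this to be the only ambiguity.

\begin{definition}[Recoverability]
A contamination model $\Lambda$ is \emph{recoverable from $U$} if the following holds. For every contamination model $\tilde\Lambda$, on any graph with node set $\tilde V\supseteq U$, such that $\tilde\Lambda_U=\Lambda_U$, there is an injection $\pi:V\to\tilde V$ fixing $U$ pointwise such that the image of $\tilde\Lambda$ under $x\mapsto(x_{\pi(v)}, v\in V)$ is $\Lambda$.
\end{definition}

For a recoverable model, $|V|$ is the smallest number of nodes compatible with $\Lambda_U$. Every compatible model with $|V|$ nodes equals $\Lambda$ up to the labels of the latent nodes. It also has the same graph, since $\lambda$ determines $\Theta$.

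\subsection{Identifiability criterion}

A latent node has \emph{$k$ disjoint paths to $U$} if it is joined to $U$ by $k$ paths, any two of which share only that node. Consider the following conditions.
\begin{itemize}
\item[(I1)] Every latent node has three disjoint paths to $U$ made of active edges.
\item[(I2)] The vectors $w_e$, $e\in N$, are nonzero and pairwise non-proportional.
\item[(I3)] For distinct $e,f\in N$, the only $Q\in\cQ$ of rank two for which both $Q-Q_e$ and $Q-Q_f$ have rank one is $Q_{ef}$.
\end{itemize}
These conditions involve the functions $\varphi_e$ only through the set $N$.

\begin{thm}\label{thm:main}
A contamination model satisfying (I1)--(I3) is recoverable from $U$.
\end{thm}

The rank-one elements of $\cQ$ give the vectors $w_e$ up to sign. Condition (I3) then gives the correlations of the $Z_e$, and (I1) allows us to rebuild the graph from them. For almost all conductances, only (I1) needs to be checked.

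\begin{prop}\label{prop:generic}
Fix $G$, $U$ and $N$ satisfying (I1). Then (I2) and (I3) hold for Lebesgue-almost all $c\in(0,\infty)^E$.
\end{prop}

\begin{thm}[Graphical criterion]\label{thm:crit}
Fix $G$ and $U$. There is a Lebesgue-null subset of $(0,\infty)^E$ such that, for every contamination model with all edges active and with conductances outside this set, the following are equivalent:
\begin{itemize}
\item[(i)] the model is recoverable from $U$;
\item[(ii)] every latent node has three disjoint paths to $U$.
\end{itemize}
\end{thm}

\begin{example}[Three observed nodes]
On a tree, (ii) says that every latent node has degree at least three. On a 3-connected graph, (ii) holds for any three observed nodes, by Menger's theorem. On the dodecahedron, for instance, one trivariate tail law determines the 17 latent nodes, the 30 edges and the tail law of all 20 variables. The trivariate margin of a H\"usler--Reiss model on the same graph has just three parameters.
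\end{example}

\section{General edge factors and lattices}\label{sec:general}

We now consider all network models. An edge factor may, for example, be any finite mixture of normal densities, in which case $1/c_e$ is the largest variance in the mixture. This covers positive increments with finitely many values that are multiplied by log-normal noise. We replace (I2) and (I3) by a stronger condition.
\begin{itemize}
\item[(I4)] All edges are active, and any three or fewer of the vectors $w_e$ are linearly independent.
\end{itemize}

\begin{thm}\label{thm:general}
Let $\Lambda$ be a network model satisfying (I1) and (I4). Let $\tilde\Lambda$ be a network model on any graph with at most $|E|$ edges such that $\tilde\Lambda_U=\Lambda_U$. Then the two graphs and the two models coincide up to the labels of the latent nodes.
\end{thm}

\begin{prop}\label{prop:lattice}
Let all edges be active. Conditions (I1)--(I4) hold in the following cases.
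\begin{enumerate}
\item For almost all $c$, if $|U|\ge4$, the graph has no triangle, and every latent node has four disjoint paths to $U$.
\item For all $c$, if $G$ is a subgraph of the lattice $\mathbb Z^d$, $d\ge2$, in which every latent node has degree $2d$.
\end{enumerate}
\end{prop}

In the second case, the whole interior of a lattice region may be latent. Theorems~\ref{thm:main} and~\ref{thm:general} then apply without exceptional parameters, and the competing graph need not be a lattice.

\begin{example}[H\"usler--Reiss edges must be excluded]
Join each of $n\ge2$ latent nodes to each of four observed nodes. Proposition~\ref{prop:lattice}-1 applies if all $4n$ edges are active. If none is active, the observed margin is a H\"usler--Reiss model on the complete graph on $U$, which has only six edges.
\end{example}

\section{Discussion}

We have shown that the size of an identifiable extremal network is not bounded in terms of the number of observed nodes. In contamination models, what matters is whether latent nodes can be cut off from the observed ones by removing two nodes.

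The results concern population distributions. The proofs use the far tails of the log-increments, and we give no rate of estimation. Max-linear models themselves, which put mass on faces, are not network models, and neither are models with logistic edge factors. We do not know whether (I2) and (I3) can be dropped from Theorem~\ref{thm:main}, nor whether Theorem~\ref{thm:general} extends to graphs with triangles or with latent nodes of degree three.

\appendix

\section{Auxiliary results}

A tilde marks the objects of a second model with the same observed nodes. We write $\doteq$ for equality of functions up to an exponential factor. For a normal vector $\zeta$, we often use the tilting formula
\begin{equation}\label{eq:tilt}
\EE\bigl[e^{a^\top\zeta}h(\zeta)\bigr]=\EE\bigl[e^{a^\top\zeta}\bigr]\,\EE\bigl[h(\zeta+\Cov(\zeta)a)\bigr].
\end{equation}
Put $q_e(z)=p_e(b_e^\top m+\sigma_ez)$, and let $n_\Sigma$ be the centred normal density with covariance $\Sigma$. For some $K>0$,
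\begin{equation}\label{eq:damp}
e^{-|x_U|^2/2}\lambda(x)=K\,n_\Sigma(x-m)\prod_eq_e\bigl(b_e^\top(x-m)/\sigma_e\bigr).
\end{equation}
Hence $\Lambda_U$ determines the function
\begin{align}
M(t)&=\int_{\R^U}e^{t^\top x-|x|^2/2}\,\Lambda_U(dx)=K\,\EE\Bigl[e^{t^\top Y_U}\prod_eq_e(Z_e)\Bigr]\label{eq:M1}\\
&=K\exp\bigl(t^\top m_U+\tfrac12t^\top\Sigma_{UU}t\bigr)F(t),\qquad F(t)=\EE\prod_eq_e(Z_e+w_e^\top t).\label{eq:M2}
\end{align}
If $q$ is asymptotically exponential with exponents $\alpha^\pm$, then for some $C$,
\begin{equation}\label{eq:dom}
q(z+y)e^{-\alpha^\pm y}\le Ce^{C|z|}\qquad(z\in\R,\ \pm y\ge0).
\end{equation}
Indeed, either $z+y$ has the sign of $y$, or $|y|\le|z|$. This bound justifies the limits under expectations below.

\begin{lemma}\label{lem:smooth}
Let $\zeta$ be a nondegenerate normal variable. For asymptotically exponential $q$, put $q^*(s)=\EE q(\zeta+s)$.
\begin{enumerate}
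\item If $\tilde q^*\doteq q^*(\cdot+d)$, then $\tilde q\doteq q(\cdot+d')$ for some $d'$. In particular, $q^*$ is exponential only if $q$ is.
\item If $q^*(\cdot+d)\doteq q^*$ for some $d\ne0$, then $q$ is exponential.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By \eqref{eq:tilt}, every exponential multiple of a translate of $q^*$ is the image under $*$ of an exponential multiple of a translate of $q$. The map $*$ is injective, by the uniqueness of Laplace transforms.

2. The function $h(s)=q^*(s)e^{-\alpha^+s}$ has a positive limit at $+\infty$. The ratio $h(s+d)/h(s)$ is exponential and tends to one, so it equals one. Thus $h$ is periodic and convergent, hence constant. Apply part~1.
\end{proof}

\begin{lemma}\label{lem:limit}
Let two network models satisfy $\tilde\Lambda_U=\Lambda_U$. Then $\tilde\Sigma_{UU}=\Sigma_{UU}$. For every linear subspace $W$ of $\R^U$ there are constants $d_e$ and $\tilde d_e$ such that, as functions of $t$,
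\[
\EE\prod_{e:\,w_e\in W}q_e(Z_e+d_e+w_e^\top t)\ \doteq\ \EE\prod_{e:\,\tilde w_e\in W}\tilde q_e(\tilde Z_e+\tilde d_e+\tilde w_e^\top t).
\]
If the models have the same graph, conductances and exponents, one can take $\tilde d_e=d_e$.
\end{lemma}

\begin{proof}
Choose $\theta\in W^\perp$ that is not orthogonal to any $w_e$ or $\tilde w_e$ outside $W$. For $w_f\notin W$, let $\alpha_f$ be the exponent of $q_f$ on the side given by the sign of $w_f^\top\theta$. With sums over these $f$, put $\ell=\sum_f\alpha_fw_f$. As $r\to\infty$,
\[
e^{-r\ell^\top\theta}F(t+r\theta)\to Ce^{\ell^\top t}\,\EE\Bigl[e^{\sum_f\alpha_fZ_f}\prod_{e:\,w_e\in W}q_e(Z_e+w_e^\top t)\Bigr]
\]
for some $C>0$. By \eqref{eq:tilt}, the limit has the stated form, with $d_e=\sum_f\alpha_f\Cov(Z_e,Z_f)$.

For $W=\{0\}$ this gives $\log M(r\theta)=r^2\theta^\top\Sigma_{UU}\theta/2+O(r)$ for almost all $\theta$. Hence $\tilde\Sigma_{UU}=\Sigma_{UU}$, and $\tilde F\doteq F$ by \eqref{eq:M2}. For general $W$, compare the limits of $F(t+r\theta)/F(r\theta)$ in the two models.
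\end{proof}

\begin{lemma}\label{lem:last}
Two network models with the same graph, conductances and active edges, satisfying (I2) and $\tilde\Lambda_U=\Lambda_U$, are equal.
\end{lemma}

\begin{proof}
An exponential factor of $p_e$ can be absorbed into $\beta$. So we may take $p_e$ and $\tilde p_e$ constant for $e\notin N$. For $e\in N$, Lemma~\ref{lem:limit} with $W=\R w_e$ and Lemma~\ref{lem:smooth}-1 show that $\tilde p_e$ is an exponential multiple of a translate of $p_e$. Absorb these exponentials into $\tilde\beta$. Now the two models have the same exponents, and $\tilde q_e$ is a constant multiple of $q_e(\cdot+a_e)$ for some $a_e$.

Apply Lemma~\ref{lem:limit} again, this time with $\tilde d_e=d_e$. It gives $q_e^*(\cdot+a_e)\doteq q_e^*$, so $a_e=0$ by Lemma~\ref{lem:smooth}-2. Thus $\tilde F$ is a constant multiple of $F$. By \eqref{eq:M2}, $\tilde m_U=m_U$ and $\tilde K\prod_e\tilde q_e=K\prod_eq_e$. By \eqref{eq:damp}, $\tilde\lambda(x)=\lambda(x+\tau)$ with $\tau=m-\tilde m$. Finally, \eqref{eq:std} gives $1=\tilde\Lambda\{x_v>0\}=\Lambda\{x_v>\tau_v\}=e^{-\tau_v}$, so $\tau=0$.
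\end{proof}

We use Whitney's theorem in the following form (Whitney, 1933; Oxley, 2011, Section~5.3). Let $H$ be a simple 3-connected graph and $H'$ a simple graph without isolated nodes. A bijection between their edge sets that preserves cycles in both directions is induced by a graph isomorphism.

\begin{lemma}\label{lem:whitney}
Assume (I1). Suppose that for each $e\in N$ there is a nonzero multiple $Z_e'$ of some $\tilde Z_{g(e)}$, such that $(\tilde Y_U,Z'_N)$ and $(Y_U,Z_N)$ have the same covariance matrix. Then there is an injection $\pi:V\to\tilde V$ that fixes $U$ pointwise and sends each $e\in N$ to $g(e)$, and $(\tilde Y_{\pi(v)}, v\in V)$ has covariance matrix $\Sigma$.
\end{lemma}

\begin{proof}
By (I1), the vectors $\delta_u$, $u\in U$, and $b_e$, $e\in N$, span $\R^V$. Equip $\R^V$ and $\R^{\tilde V}$ with the inner products $\Sigma$ and $\tilde\Sigma$. The hypothesis gives a linear isometry $T:\R^V\to\R^{\tilde V}$ such that $T\delta_u=\delta_u$ for $u\in U$ and $Tb_e$ is a multiple of $\tilde b_{g(e)}$. If $V=U$, we are done.

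Otherwise, let $H$ be the simple graph on $V$ whose edges are those of $N$ and all pairs of observed nodes. After removing any two nodes from $H$, the remaining observed nodes form a nonempty clique, to which every remaining latent node is connected by (I1). So $H$ is 3-connected.

For each edge $\{u,v\}$ of $H$, the vector $T(\delta_v-\delta_u)$ is a nonzero multiple of a difference of two unit vectors. This defines a pair of nodes in $\tilde V$, and these pairs form a graph $H'$. Cycles are exactly the minimal linearly dependent sets of such differences, and $T$ is injective. By Whitney's theorem, the correspondence between edges is induced by an isomorphism $\pi:H\to H'$. It preserves every pair in $U$, so it fixes $U$ pointwise because $|U|\ge3$.

Write $T(\delta_v-\delta_u)=a_{uv}(\delta_{\pi(v)}-\delta_{\pi(u)})$ for the edges of $H$. Summing around a cycle shows that $a$ is constant on that cycle. Any two edges of $H$ lie on a common cycle, and $a=1$ on pairs in $U$. Hence $a\equiv1$ and $T\delta_v=\delta_{\pi(v)}$ for all $v$.
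\end{proof}

\begin{lemma}\label{lem:menger}
If every latent node has $k$ disjoint paths to $U$ made of active edges, then any $j\le k$ nodes are joined to $U$ by $j$ node-disjoint paths of active edges, trivial paths being allowed.
\end{lemma}

\begin{proof}
A set of fewer than $j$ nodes misses one of the $j$ given nodes. If that node is latent, the set also misses one of its $k$ paths. So the set does not separate the given nodes from $U$, and Menger's theorem applies.
\end{proof}

\section{Proofs and additional results for Section~\ref{sec:ident}}

\subsection{Proof of Lemma~\ref{lem:Q}}

Expand $\prod_{e\in N}(1+\varphi_e)$ in \eqref{eq:M1}, and condition on $Z_S$ in the term indexed by $S$. For some $K'>0$,
\[
M(t)=\sum_{S\subseteq N}e^{t^\top(\Sigma_{UU}-Q_S)t/2}L_S(t),\qquad L_S(t)=K'\,\EE\Bigl[e^{t^\top\EE[Y_U\mid Z_S]}\prod_{e\in S}\varphi_e(b_e^\top Y)\Bigr].
\]
The product vanishes unless $Z_S$ lies in a bounded set. So $L_S$ is the Laplace transform of a nonnegative measure with bounded support. If $S$ is a forest, then $Z_S$ is nondegenerate and $L_S>0$. Every $Q_S$ equals $Q_{S'}$ for a maximal forest $S'\subseteq S$. Therefore, after grouping equal matrices, each element of $\Sigma_{UU}-\cQ$ occurs with a nonzero coefficient.

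Such a representation is unique. Suppose that $\sum_je^{t^\top C_jt/2}L_j(t)=0$, where the $C_j$ are distinct symmetric matrices and the $L_j$ are Laplace transforms of signed measures with bounded support. For almost all $\theta$, the numbers $\theta^\top C_j\theta$ are distinct. For the index $j$ giving the largest one, $z\mapsto L_j(z\theta)$ is entire of exponential type and is $O(e^{-\varepsilon z^2})$ on the real line, for some $\varepsilon>0$. Its Fourier transform is then entire and, by the Paley--Wiener theorem, compactly supported. So it vanishes. By induction and continuity, all $L_j$ vanish.

Hence $M$ determines the set $\Sigma_{UU}-\cQ$, whose largest element in the semidefinite order is $\Sigma_{UU}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\tilde\Lambda$ be a contamination model with $\tilde\Lambda_U=\Lambda_U$. By Lemma~\ref{lem:Q}, $\tilde\cQ=\cQ$ and $\tilde\Sigma_{UU}=\Sigma_{UU}$. By (I2), the rank-one elements of $\cQ$ are the $Q_e$ with $e\in N$, and no two of them are proportional.

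\smallskip\noindent\emph{Step 1: matching the edges.}
Call $g\in\tilde N$ \emph{visible} if $\tilde w_g\ne0$. Then $\tilde Q_g=Q_e$ for a unique $e\in N$. Reversing the orientation of $g$ if needed, we have $\tilde w_g=w_e$.

Every $e\in N$ arises in this way. Indeed, $Q_e=\tilde Q_S$ for some $S\subseteq\tilde N$, and $S$ contains a visible edge $g$ with $\tilde w_g\in\R w_e$. No $e$ arises twice. If $\tilde w_g=\tilde w_{g'}=w_e$ for $g\ne g'$, then \eqref{eq:pair} gives $\tilde Q_{gg'}=2Q_e/(1+\tilde\rho)$ with $|\tilde\rho|<1$, which is not in $\cQ$. We obtain a bijection $e\mapsto g(e)$ from $N$ to the visible edges.

\smallskip\noindent\emph{Step 2: matching the correlations.}
For distinct $e,f\in N$, the matrix $Q=\tilde Q_{g(e)g(f)}\in\cQ$ has rank two, and $Q-Q_e$ and $Q-Q_f$ have rank one by \eqref{eq:pair}. By (I3), $Q=Q_{ef}$. Hence
\[
\Cov(\tilde Z_{g(e)},\tilde Z_{g(f)})=\Cov(Z_e,Z_f).
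\]
If $g'\in\tilde N$ is not visible, then $\tilde Q_{g(e)g'}=Q_e/(1-\tilde\rho^2)$, which lies in $\cQ$ only if $\tilde\rho=0$. So $\tilde Z_{g'}$ is uncorrelated with every $\tilde Z_{g(e)}$, as well as with $\tilde Y_U$.

\smallskip\noindent\emph{Step 3: conclusion.}
By Lemma~\ref{lem:whitney}, we may regard $V$ as a subset of $\tilde V$, with $g(e)=e$ and $\Cov(\tilde Y_V)=\Sigma$. The vector $\tilde Y_V$ is an affine function of $(\tilde Y_U,\tilde Z_N)$. By Step~2, it is independent of the family of the $\tilde Z_{g'}$ with $g'\in\tilde N$ not visible. Integrating \eqref{eq:damp} for $\tilde\lambda$ over the coordinates in $\tilde V\setminus V$ therefore turns the factors of these edges into a constant. So $\tilde\Lambda_V$ is a network model on $G$ with conductances $c$ and active edges $N$. By Lemma~\ref{lem:last}, $\tilde\Lambda_V=\Lambda$. \qed

\subsection{Proof of Proposition~\ref{prop:generic}}

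Put $\bar w_e=\sigma_ew_e=(\Sigma b_e)_U$, a rational function of $c$. Condition (I2) is the case $k=2$ of the next lemma.

\begin{lemma}\label{lem:position}
Let $k\in\{2,3\}$ and $|U|>k$. Suppose that every latent node has $k+1$ disjoint paths to $U$ made of active edges and, if $k=3$, that $N$ contains no triangle. For almost all $c$, any $k$ or fewer of the $w_e$, $e\in N$, are linearly independent.
\end{lemma}

\begin{proof}
It suffices to show that each such family is independent for one value of $c$. We may set $c_e=0$ outside $N$ and vary $c\in(0,\infty)^N$, since $\Theta+I_U$ remains invertible.

Given $k+1$ nodes, join them to $U$ by disjoint paths, each stopped at its first observed node (Lemma~\ref{lem:menger}). Give the edges on these paths conductance $r$ and the other edges of $N$ conductance one. The harmonic vector with prescribed values on $U$ minimizes $h^\top\Theta h$. This minimum is bounded in $r$, by comparison with a vector that is constant on each path. So $h$ becomes constant on each path as $r\to\infty$. For large $r$, and hence for almost all $c$, harmonic vectors can therefore take arbitrary values at the $k+1$ nodes. Consequently, on a dense open set of conductances, every tree with $k$ edges in $N$ has linearly independent vectors $\bar w_e$.

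Suppose now that $\bar w_{e_1},\dots,\bar w_{e_j}$ are dependent for all $c$, with $j\le k$ minimal. On some open subset of the set just found, $\bar w_{e_j}=\sum_{i<j}\kappa_i\bar w_{e_i}$ with smooth coefficients $\kappa_i(c)$. The vector
\[
\psi=\Sigma\Bigl(b_{e_j}-\sum_{i<j}\kappa_ib_{e_i}\Bigr)
\]
is nonzero and satisfies $\psi_U=0$. Differentiate the last identity, using $\partial\Sigma/\partial c_g=-\Sigma b_gb_g^\top\Sigma$. This shows that $(b_g^\top\psi)\bar w_g$ lies in $W=\operatorname{span}\{\bar w_{e_i}:i<j\}$ for every $g\in N$.

Let $N'=\{g\in N:\bar w_g\in W\}$. Then $b_g^\top\psi=0$ for $g\in N\setminus N'$, so
\[
\sum_{g\in N'}c_g(b_g^\top\psi)\,b_g=\Theta\psi=b_{e_j}-\sum_{i<j}\kappa_ib_{e_i}.
\]
Since $\dim W<k$, the components of $N'$ have at most $k$ nodes, and $N'$ is a forest. It contains $e_1,\dots,e_j$, and its vectors $b_g$ are independent. Hence $b_g^\top\psi=0$ for all $g\in N\setminus\{e_1,\dots,e_j\}$. Each latent node has a path to $U$ that avoids these $j$ edges, and $\psi$ is constant along it. Thus $\psi=0$, a contradiction.
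\end{proof}

Suppose that (I3) fails on a set of positive measure. The matrices $Q_S$ are rational in $c$. So there are a forest $S\subseteq N$ and distinct $e,f\in N$ such that $Q_S-Q_e$ and $Q_S-Q_f$ have rank at most one for \emph{all} $c$. Moreover, at some $c$ satisfying (I2), the matrix $Q_S$ has rank two and differs from $Q_{ef}$. We work at this $c$.

We first show that $Z_e$ is a linear function of $Z_S$. Let $\Sigma^S=\Cov(Y\mid Z_S)$. This is the inverse of the quadratic form $\Theta+I_U$ on the subspace $\{x:b_g^\top x=0,\ g\in S\}$. Hence $\partial\Sigma^S/\partial c_g=-\Sigma^Sb_gb_g^\top\Sigma^S$, which is zero for $g\in S$. For $D=Q_S-Q_e=(\Sigma^{\{e\}}-\Sigma^S)_{UU}$ we obtain
\[
\frac{\partial D}{\partial c_e}=aa^\top,\qquad \frac{\partial D}{\partial c_g}=-a_ga_g^\top\quad(g\in S),
\]
where $a=(\Sigma^Sb_e)_U$ and $a_g=(\Sigma^{\{e\}}b_g)_U$. The matrix $D$ is nonzero, so its range is a line $L$. For $x\perp L$, the partial derivatives of $x^\top Dx$ vanish, since otherwise the form $D$ would have rank two on $L+\R x$ at nearby conductances. Therefore $a$ and all $a_g$ lie in $L$.

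Let $R=b_e^\top Y-\sum_{g\in S}\theta_gb_g^\top Y$ be the residual of the regression of $b_e^\top Y$ on the $b_g^\top Y$, $g\in S$. Conditioning on $Z_e$ gives
\[
a=\Cov(Y_U,R)=\frac{\Var R}{\sigma_e^2}\,\bar w_e-\sum_{g\in S}\theta_ga_g.
\]
If $\Var R>0$, then $\bar w_e\in L$. As $\bar w_g-a_g$ is a multiple of $\bar w_e$, all $\bar w_g$ with $g\in S$ then lie in $L$, although $Q_S$ has rank two. So $\Var R=0$, as claimed.

The same argument applies to $f$, and therefore $Q_S-Q_{ef}$ is positive semidefinite. The sum $(Q_S-Q_{ef})+(Q_{ef}-Q_e)$ has rank one. By \eqref{eq:pair}, the range of $Q_S-Q_{ef}$ thus lies in $\R(w_f-\rho w_e)$. By symmetry it also lies in $\R(w_e-\rho w_f)$. These lines are distinct, so $Q_S=Q_{ef}$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:crit}}

That (ii) implies (i) follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:generic}.

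Suppose that (ii) fails and that the conductances are pairwise distinct. By Menger's theorem, some nonempty connected set $A$ of latent nodes has at most two neighbours outside $A$. We change the coordinates in $A$ linearly and then standardize them. This yields a contamination model on $V$ with the same margin $\Lambda_U$. If $\Lambda$ were recoverable, the two weighted graphs would be isomorphic through a permutation $\pi$ of $V$.

If $A$ has one neighbour $a$, replace $x_v$ by $x_a+2(x_v-x_a)$ for $v\in A$. The conductances of the edges meeting $A$ are divided by four, so the weighted graphs are not isomorphic.

If $A$ has two neighbours $a$ and $b$, replace $x_v$ by $x_a+x_b-x_v$ for $v\in A$. The edges from $A$ to $a$ move to $b$ and conversely, keeping their conductances. In either graph, a node is determined by the set of conductances of its edges. So $\pi$ fixes all nodes other than $a$ and $b$. It cannot fix $a$, whose set has changed. It can exchange $a$ and $b$ only if neither has a neighbour outside $A\cup\{a,b\}$. But then $U\subseteq\{a,b\}$, contrary to $|U|\ge3$. \qed

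\section{Proofs for Section~\ref{sec:general}}

\begin{lemma}\label{lem:product}
Let $q_1,q_2$ be asymptotically exponential but not exponential. Let $(\zeta_1,\zeta_2)$ be a nondegenerate normal vector with $\Cov(\zeta_1,\zeta_2)=\gamma$. If
\[
H(s_1,s_2)=\EE[q_1(\zeta_1+s_1)\,q_2(\zeta_2+s_2)]
\]
is a product $H_1(s_1)H_2(s_2)$, then $\gamma=0$.
\end{lemma}

\begin{proof}
Put $q_i^*(s)=\EE q_i(\zeta_i+s)$. Suppose first that one of the functions, say $q_2$, has exponents $\alpha^+\ne\alpha^-$. Letting $s_2\to\pm\infty$ and using \eqref{eq:tilt} shows that $H_1$ is proportional to both $q_1^*(\cdot+\gamma\alpha^+)$ and $q_1^*(\cdot+\gamma\alpha^-)$. By Lemma~\ref{lem:smooth}-2, $\gamma=0$.

Otherwise, divide each $q_i$ by an exponential so that it is bounded and has a positive limit at $+\infty$. By \eqref{eq:tilt}, $H$ remains a product. Letting $s_1$ or $s_2$ tend to $+\infty$ shows that $H=q_1^*\otimes q_2^*$. Taking Fourier transforms in the sense of distributions,
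\[
(e^{-\gamma\xi_1\xi_2}-1)\;\widehat{q_1^*}\otimes\widehat{q_2^*}=0.
\]
Each $q_i^*$ is bounded and not constant, so the support of its Fourier transform contains a nonzero point. Hence $\gamma=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\emph{Step 1: matching the edges.}
Apply Lemma~\ref{lem:limit} with $W=\R w_e$. By (I4), the left-hand side involves only $e$, and it is not exponential by Lemma~\ref{lem:smooth}-1. So the second model has an active edge whose vector is a nonzero multiple of $w_e$. Since it has at most $|E|$ edges, this defines a bijection between the edge sets, and we index both by $E$. Write $\tilde w_e=a_ew_e$ and $Z_e'=\tilde Z_e/a_e$. Then $\Cov(\tilde Y_U,Z'_e)=w_e$ and $\tilde\Sigma_{UU}=\Sigma_{UU}$.

\smallskip\noindent\emph{Step 2: covariances.}
Let $e\ne f$, and put $\gamma=\Cov(Z_e,Z_f)$ and $\gamma'=\Cov(Z_e',Z_f')$. By (I4), the span of $w_e$ and $w_f$ contains no other $w_g$. Lemma~\ref{lem:limit} gives
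\[
\EE[q_e(Z_e+d_e+s_1)\,q_f(Z_f+d_f+s_2)]\doteq\EE[q'_e(Z_e'+s_1)\,q'_f(Z_f'+s_2)]
\]
for some asymptotically exponential $q_e'$ and $q_f'$. Convolve both sides with a bivariate normal density whose off-diagonal covariance is $-\gamma'$. By \eqref{eq:tilt}, the right-hand side becomes a product of a function of $s_1$ and a function of $s_2$. Lemma~\ref{lem:product}, applied to the left-hand side, gives $\gamma=\gamma'$.

\smallskip\noindent\emph{Step 3: variances.}
Let $B$ be the matrix with rows $\sqrt{c_e}\,b_e^\top$, $e\in E$, and $\delta_u^\top$, $u\in U$. Since $B^\top B=\Sigma^{-1}$, the matrix $P=\Cov(BY)$ is the orthogonal projection onto the range of $B$. So $J=2P-I$ satisfies $J^2=I$. Define $\tilde J$ in the same way.

Let $D$ be diagonal, with $D_{ee}=a_e\tilde\sigma_e\sqrt{\tilde c_e}/(\sigma_e\sqrt{c_e})$ and $D_{uu}=1$. Steps~1 and~2 say that $\tilde J=D(J+T)D$ for a diagonal matrix $T$ that vanishes on $U$. With $A=D^2$, the identity $\tilde J^2=I$ becomes
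\begin{equation}\label{eq:J}
JAJ+JAT+ATJ=A',\qquad A'=A^{-1}-AT^2.
\end{equation}
Multiplying \eqref{eq:J} by $J$ on both sides and subtracting gives $J(A+A')J=A+A'$. So the diagonal matrix $\Omega=A+A'-2I$, which vanishes on $U$, preserves the range of $B$. That is, for every $x\in\R^V$ there is an $x'$ with $x'_U=0$ and $b_g^\top x'=\Omega_{gg}b_g^\top x$ for all $g\in E$.

By Lemma~\ref{lem:menger}, every edge lies on a path between two distinct observed nodes. Summing along such a path gives $\sum_g\pm\Omega_{gg}b_g=0$. The vectors $b_g$ on a path are independent, so $\Omega=0$. Now \eqref{eq:J} reads
\[
J(A-I)J+(A-I)+JAT+ATJ=0.
\]
Consequently,
\begin{equation}\label{eq:pm}
z^\top(A-I\pm AT)z'=0\qquad\text{whenever } Jz=\pm z\text{ and } Jz'=\pm z',
\end{equation}
with the same sign throughout. Both diagonal matrices $A-I\pm AT$ vanish on $U$.

Fix an edge $e=(u,v)$. For each sign, we find $z$ and $z'$ whose only common nonzero coordinate in $E$ is $e$. For the plus sign, take $z=B\delta_u$ and $z'=B\delta_v$. For the minus sign, merge $U$ into a single node. A unit flow $\phi$ around a cycle of the merged graph is conserved at the latent nodes. So the coordinates $z_g=\phi_g/\sqrt{c_g}$ extend to a vector $z$ in the kernel of $B^\top$, on which $Jz=-z$. If $e$ has become a loop, use this loop twice. Otherwise, every edge cut of the merged graph has at least three edges, by (I1). The ends of $e$ are then joined by two edge-disjoint paths avoiding $e$, which gives two cycles sharing only the edge $e$.

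By \eqref{eq:pm}, $A-I\pm AT=0$, so $A=I$ and $T=0$. Thus $\tilde P=DPD$, which means that $\Var Z_e'=1=\Var Z_e$.

\smallskip\noindent\emph{Step 4: conclusion.}
Lemma~\ref{lem:whitney} now applies with $N=E$. The injection $\pi$ reaches every edge of the second graph, and hence every node. After relabelling, the models have the same graph and the same $\Sigma$, so they have the same conductances. They are equal by Lemma~\ref{lem:last}. \qed

\subsection{Proof of Proposition~\ref{prop:lattice}}

Condition (I4) clearly implies (I2). It also implies (I3). Indeed, if $Q_S$ has rank two, then $|S|=2$. If moreover $Q_S-Q_e$ has rank one, then $w_e$ lies in the range of $Q_S$, so $e\in S$. Part~1 now follows from Lemma~\ref{lem:position} with $k=3$.

For part~2, straight walks from a latent node in the $2d$ lattice directions give (I1). Suppose that $\sum_e\kappa_e\bar w_e=0$ is a nontrivial relation among at most three edges. Since the lattice has no triangle, $\psi=\Sigma\sum_e\kappa_eb_e$ is nonzero. It vanishes on $U$, and $\Theta\psi=\sum_e\kappa_eb_e$.

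In the support of $\psi$, choose nodes with maximal and minimal first coordinate and with maximal and minimal second coordinate. From each, take one step outward in the corresponding direction. These steps follow edges of $G$, because the support consists of latent nodes. The four nodes reached are distinct and pairwise non-adjacent. Each lies outside the support and has exactly one neighbour in it, so $\Theta\psi$ is nonzero at all four. Three edges cannot cover four such nodes, a contradiction. \qed

\end{document}
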